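# Counting Inverted Neurons: Nearly Optimal Rates for the Universality of Newron Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer networks of Inverted Artificial Neurons (IANs) are universal approximators, but the known theorems do not say how many neurons are needed. We determine the rate in $L^2$, up to a power of $\log\log N$, in every dimension $n\ge3$. On functions whose mixed derivative of order $M$ is a finite measure, $N$ neurons with a product of $M$ hyperbolic tangents as processing function achieve the error
$$N^{-M}(\log N)^{M(n-2)+1/2+o(1)}.$$
The exponent of the logarithm is optimal for networks with parameters of polynomial size. For $M=1$ the rate is also attained by sigmoidal and Heaviside networks, and for the latter it is optimal with no restriction on the parameters. The best exponent previously available for this class was $M(n-1)$, which no linear method can improve.

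## 1 Introduction

An interpretable model is useful only if it is small enough to be read. Siciliano, Bucarelli, Tolomei and Silvestri [1] introduced the IAN as a special case of their Newron framework. It applies a nonlinearity to each input before summing, so that its parameters can be read as rules. They proved that two-layer IAN networks are dense in the usual function spaces for three processing functions: the Heaviside function, a continuous sigmoidal function, and a product of hyperbolic tangents.

Density puts no bound on the size of the network. This leads to our question: what is the smallest error that $N$ inverted neurons can guarantee?

We answer it for all three processing functions, keeping the architecture of [1]. The answer is smaller than the rates given by sparse grids and by sampling theory.

### 1.1 Motivating Example

Take three inputs and products of two hyperbolic tangents, the number used in the experiments of [1]. Suppose that the derivatives of the target of order at most two in each variable are square integrable. The best linear method with $N$ terms has worst-case error of order $N^{-2}(\log N)^4$. Our networks achieve $N^{-2}(\log N)^{5/2+o(1)}$.

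Informally, a threshold has about $\log N$ useful binary digits, and each digit can correct the error at a different scale. We exploit this by sampling neurons at random and then rewriting the sampling error as a new target of half the size.

### 1.2 Contributions

- We replace the $L^2$ density of the three IAN families by explicit rates.
- We lower the exponent of the logarithm from $M(n-1)$ to $M(n-2)+\frac12$, for every order $M$ and for arbitrary, possibly singular, mixed derivatives. This is the main result.
- We show that the new exponent cannot be lowered further.

## 2 Related Work

IAN networks are Kolmogorov–Arnold networks with a prescribed family of edge functions. Ismailov [2] characterizes universality for a related architecture that also has affine edges. Maiorov and Pinkus [3] obtain universal networks of fixed size, using a specially constructed activation. Neither result gives rates for the processing functions of [1].

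For $M=1$ our targets are the functions of bounded Hardy–Krause variation [4]. Variations of this kind and of higher order underlie tree ensembles and regression splines [5, 6]. Aistleitner, Bilyk and Nikolov [7] approximate any distribution function uniformly by $N$ orthant indicators, with error $O(N^{-1}(\log N)^{n-1/2})$. In $L^2$, the sampling theorem of Dolbeault, Krieg and M. Ullrich [8] yields by duality the error $O(N^{-M}(\log N)^{M(n-1)})$ for $N$ products of truncated powers. This is the best earlier bound that we know. It is also the order of the Kolmogorov widths of the smaller mixed Sobolev class [9].

Lower bounds come from metric entropy. Blei, Gao and Li [10] bounded the entropy of distribution functions from above and linked it to the small ball problem for the Brownian sheet. Bilyk, Neumayer and T. Ullrich [11] recently solved that problem, also for integrated sheets. M. Ullrich [12] used their entropy estimates to obtain lower bounds for integration against the worst measure. Our lower bounds follow this line. We give a short direct proof of the entropy estimate that we need, but we do not claim the estimate as new.

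The upper bound uses Riesz products, whose role in discrepancy theory goes back to Halász [13]; see [14] for higher dimensions. The closest relative of our Lemma 3 is the probabilistic small ball inequality of [11], which concerns Gaussian coefficients. Here the coefficients are the dependent sampling errors of a general measure, and the construction is made so that it can be iterated. We also use Maurey's sampling idea, Alpert's multiwavelets [15], Garsia's energy argument [16], and a stopping rule of Calderón–Zygmund type.

## 3 The IAN Structure

### 3.1 Networks

Let $I_n=[0,1]^n$. A two-layer IAN network with $N$ neurons is a function
$$\psi(x)=\sum_{j=1}^N\alpha_j\,h_j\Big(\sum_{i=1}^n h_{ij}(x_i)\Big).\tag{1}$$
The processing functions $h_j,h_{ij}$ have their own real parameters and are all of one of the following types.

- **Heaviside:** $H(w(x-b))$, where $H=\mathbf 1_{[0,\infty)}$.
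- **Sigmoid:** $\sigma(w(x-b))$, where $\sigma:\mathbb R\to[0,1]$ is continuous, with limits $0$ at $-\infty$ and $1$ at $+\infty$.
- **Product of tanh (tanh-prod):** $\frac12\big(1+\prod_{m=1}^M\tanh(w_m(x-b_m))\big)$.

We write $\Psi_N$ for the set of networks (1) of a given type. Its subset $\Psi_N^\gamma$ consists of those whose parameters are all at most $N^\gamma$ in absolute value.

### 3.2 Targets

Fix an integer $M\ge1$. For a finite signed measure $\mu$, with total variation $\|\mu\|$, put
$$J\mu(x)=\int\prod_{i=1}^n\frac{H(x_i-p_i)\,(x_i-p_i)^{M-1}}{(M-1)!}\,d\mu(p).$$
Thus $\partial_1^M\cdots\partial_n^M J\mu=\mu$ in the sense of distributions. The *variation of order $M$* of $f\in L^2(I_n)$ is
$$V_M(f)=\inf\{\|\mu\|:\ \mu\text{ is supported in }[-1,1]^n,\ J\mu=f\text{ a.e. on }I_n\}.$$
It is finite for every smooth $f$, as one sees by extending $f$ and cutting it off near the faces $x_i=-1$. The worst-case error of a family $\Psi$ is
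$$\mathcal E_M(\Psi)=\sup_{V_M(f)\le1}\ \inf_{\psi\in\Psi}\|f-\psi\|_{L^2(I_n)}.$$

## 4 Universality

Let $n\ge3$ and
$$r_M(N)=N^{-M}(\log N)^{M(n-2)+1/2}.$$
The following statements hold for all sufficiently large $N$. The positive constants $c,C,\gamma_0$ depend only on $n$ and $M$, except that $c$ may also depend on $\gamma$. The proofs are in the appendix.

**Theorem 4.1.** *For the Heaviside processing function,*
$$c\,r_1(N)\le\mathcal E_1(\Psi_N)\le r_1(N)(\log\log N)^C.$$

**Theorem 4.2.** *The upper bound of Theorem 4.1 holds for every continuous sigmoidal processing function. For the logistic function, both bounds hold for $\Psi_N^\gamma$ whenever $\gamma\ge\gamma_0$.*

For products of hyperbolic tangents, each additional factor handles one more order of smoothness.

**Theorem 4.3.** *For the product of $M$ hyperbolic tangents and every $\gamma\ge\gamma_0$,*
$$c\,r_M(N)\le\mathcal E_M(\Psi_N^\gamma)\le r_M(N)(\log\log N)^C.$$

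In each case it follows that every $f\in L^2(I_n)$ satisfies
$$\inf_{\psi\in\Psi_N}\|f-\psi\|_2\le\inf_g\Big\{\|f-g\|_2+V_M(g)\,r_M(N)(\log\log N)^C\Big\}.$$
The right side tends to zero, so this is a quantitative form of density.

### 4.1 Current limitations

The two bounds differ by a power of $\log\log N$, and they concern the $L^2$ norm for Lebesgue measure. For smooth processing functions the lower bounds assume parameters of polynomial size. For $n=2$ the lower bounds remain valid, but our upper bounds lose a factor $\sqrt{\log N}$ (Remark 1). The results concern existence and say nothing about training.

## 5 Conclusions and Future Work

For $n\ge3$ we have found the exact powers of $N$ and of $\log N$ in the approximation error of two-layer IAN networks on functions of bounded mixed variation. The gain over the earlier bound is $(\log N)^{M-1/2-o(1)}$. Natural next steps are to remove the iterated logarithm, to close the gap for two inputs, and to decide whether very large parameters help smooth processing functions.

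# Supplementary Materials

## A Universality Theorems

We first prove an approximation theorem and an entropy estimate that do not depend on the processing function. We then treat the three processing functions in turn.

### A.1 Approximation by rules

A *rule* is a function $q\mathbf 1_S$, where $S$ is an axis-parallel box and $q$ is a polynomial of degree less than $M$ in each variable.

**Theorem A.1.** *Let $n\ge3$, $V_M(f)\le1$, and let $N$ be large. There is a sum $G$ of at most $N$ rules, with coefficients at most $N^C$ in absolute value, such that $\|f-G\|_2\le r_M(N)(\log\log N)^C$.*

Lemma 3 rewrites a sampling error as a smaller measure, and Lemma 4 iterates this step for evenly spread measures. Lemma 5 reduces a general measure to that case.

**Parameters.** Let $k$ be a large integer and put
$$L=\lceil C_0\log_2k\rceil,\qquad K=2^L,$$
where $C_0$ is a large constant depending on $n,M$. We write $a\preceq b$ if $a\le k^{C}b$ for all large $k$, with $C$ independent of $C_0$. A factor $1/K$ therefore outweighs the factors hidden in $\preceq$.

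**Projections.** Measures live on $[0,1)^n$, and integrable functions are identified with measures. A dyadic box $R$ with half-open sides of lengths $2^{-j_1},\dots,2^{-j_n}$ has *shape* $j(R)=(j_1,\dots,j_n)$ and *level* $j_1+\dots+j_n$.

Let $E_j$ be the orthogonal projection onto the piecewise polynomials of degree less than $M$ on dyadic intervals of length $2^{-j}$. Put $\Delta_{[0,1)}=E_1$, and $\Delta_I=\mathbf 1_I(E_{j+1}-E_j)$ when $|I|=2^{-j}<1$. The tensor products $\Delta_R$ are mutually orthogonal projections with sum the identity. The kernel of $\Delta_R$ is bounded by $C\mathbf 1_{R\times R}/|R|$, so $\Delta_R$ also acts on measures. Let $P_D$ be the sum of the $\Delta_R$ of level at most $D$.

For $|I|<1$, the projection $\Delta_I$ annihilates polynomials of degree less than $M$. Applying this in each variable gives
$$|J\Delta_R\delta_p|\le C|R|^{M-1}\mathbf 1_R,\qquad \|\Delta_RJ\mu\|_2\le C|R|^{M-1/2}|\mu|(R).\tag{2}$$
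We have $J\delta_p=\sum_{R\ni p}J\Delta_R\delta_p$ in $L^2$, because in one variable $J(1-E_j)\delta_p$ is uniformly bounded and supported in an interval of length $2^{-j}$. The normalized indicators of two boxes containing $p$, of shapes $j$ and $j'$, have inner product $2^{-\|j-j'\|_1/2}$. Hence (2) and Schur's test give
$$\|J(1-P_D)\delta_p\|_2^2\le C(D+1)^{n-1}2^{-(2M-1)D}.\tag{3}$$

**Samples.** A *$w$-sample* of $\mu$ is the measure $\nu=w\sum_p\frac{d\mu}{d|\mu|}(p)\,\delta_p$, where $p$ runs over a Poisson process of intensity $|\mu|/w$. Atoms are counted with multiplicity. The *noise* $\eta=\mu-\nu$ is centered and independent on disjoint sets. For Hilbert-valued $\phi$ it satisfies $\mathbb E\|\int\phi\,d\eta\|^2=w\int\|\phi\|^2d|\mu|$. By (3),
$$\mathbb E\|J(1-P_D)\eta\|_2^2\le Cw\|\mu\|(D+1)^{n-1}2^{-(2M-1)D}.\tag{4}$$
In total variation, $\mathbb E\|\Delta_R\eta\|^2\le Cw|\mu|(R)$. By Cauchy–Schwarz, every family $\mathcal A$ of boxes of level at most $k$ satisfies
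$$\mathbb E\Big\|\sum_{R\in\mathcal A}\Delta_R\eta\Big\|^2\preceq w\|\mu\|\,\#\mathcal A.\tag{5}$$

**Remainders.** In Lemmas 1, 3 and 4, $D$ is an integer with $0\le D\le k$. Remainders are measured by the seminorm
$$\|\xi\|_*=\inf_{\xi=\xi_1+\xi_2}\big(\|\xi_1\|+2^{MD}\|J\xi_2\|_2\big).$$

**Lemma 1.** *For every measure $\xi$ there is a sum $G$ of at most $C2^D$ rules, with coefficients bounded by $2^{Ck}\|\xi\|_*$, such that $\|J\xi-G\|_2\preceq2^{-MD}\|\xi\|_*$.*

*Proof.* It suffices to prove this with $\|\xi\|$ in place of $\|\xi\|_*$, and we may take $\|\xi\|=1$. Let $D'\ge0$ be the largest integer with $2^{D'}(D'+1)^n\le2^D$. In the expansion $J\xi=\sum_R\Delta_RJ\xi$, keep all boxes of level at most $D'$. At level $D'+l$, keep the boxes with $|\xi|(R)>2^{l/2-D'}$. There are at most $(D'+l+1)^{n-1}2^{D'-l/2}$ of these.

In total we keep at most $C2^D$ terms, each a sum of $2^n$ rules. Their levels are at most $3D'$, which gives the coefficient bound. By (2), the squared error is at most
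$$C\sum_{l\ge1}(D'+l+1)^{n-1}2^{-(2M-1)(D'+l)}2^{l/2-D'}\preceq2^{-2MD}.\qquad\square$$

**Lemma 2.** *Let $W=\sum_Rc_R\mathbf 1_R$, where $c_R\ge0$ and $R$ runs over the dyadic boxes of $[0,1)^d$ with sides at least $2^{-k}$. If $\sum_{R\subseteq Q}c_R|R|\le\theta|Q|$ for every dyadic box $Q$, then $(\int W^L)^{1/L}\le(2L)^d\theta$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Let $f_b$ collect the terms whose first side has length $2^{-b}$. Put $S_b=f_0+\dots+f_b$ and $S_{-1}=0$. Let $G_b$ be obtained from $\sum_{b'\ge b}f_{b'}$ by averaging the first variable over dyadic intervals of length $2^{-b}$. On each such interval, $G_b$ satisfies the hypothesis in the other $d-1$ variables.

By convexity and summation by parts,
$$W^L\le L\sum_bS_b^{L-1}f_b=L\sum_b(S_b^{L-1}-S_{b-1}^{L-1})\sum_{b'\ge b}f_{b'}.$$
Integrating gives $\int W^L\le L\int W^{L-1}\max_bG_b$. By Hölder's inequality,
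$$\|W\|_L\le L(k+1)^{1/L}\max_b\|G_b\|_L\le2L\max_b\|G_b\|_L.\qquad\square$$

Write $R\sqsubseteq Q$ if $R\subseteq Q$ and the two boxes have the same first side. Call a measure $\mu$ *$t$-flat* if $|\mu|(R)\le t|R|$ for all boxes of level $D$, and hence for all boxes of lower level.

**Lemma 3.** *Let $\eta$ be the noise of a $w$-sample of $\mu$, and put $\kappa=|\mu|/w$. Let $\mathcal R$ be a family of boxes with levels in $[D-L,D]$. Suppose that $1\le\theta\le K^3$ and*
$$\sum_{R\in\mathcal R,\ R\sqsubseteq Q}\kappa(R)\le\theta\,2^D|Q|\quad\text{for every dyadic box }Q.\tag{6}$$
*Let $X(z)=\int a(z,p)\,d\eta(p)$, where $a=\sum_{R\in\mathcal R}a_R$ and $|a_R|\le C\mathbf 1_{R\times R}/|R|$. Put $t=L^{n+4}w2^D\sqrt\theta$. Then $X=\mu'+\xi$, where both terms are functions of the sample, $\mu'$ is always $t$-flat, and $\mathbb E\|\xi\|_*^2\preceq t^2/K$.*

*Proof.* By scaling we may take $w=1$. Condition (6) gives $\kappa(R)\le K^4$ for $R\in\mathcal R$. Applied to the boxes $I\times[0,1)^{n-1}$, it also gives $\kappa(\bigcup\mathcal R)\preceq\theta2^D$.

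*Step 1: independent blocks.* Let $i_s(z,p)$ be the number of initial binary digits shared by $z_s$ and $p_s$. Call $z$ and $p$ *close* if $\sum_si_s>D+L$. For fixed $p$, the points close to $p$ have volume $\preceq2^{-D}/K$. Since $|a|\preceq2^D$, the part $X^{\rm cl}$ of $X$ coming from close pairs satisfies
$$\mathbb E\|X^{\rm cl}\|_2^2\preceq4^D\theta/K.\tag{7}$$

For $0\le i\le D+L$, let $\Omega_i(z)$ be the set of points $p$ that share a box of $\mathcal R$ with $z$, are not close to $z$, and have $i_1(z,p)=i$. Put
$$X_i(z)=\int_{\Omega_i(z)}a(z,p)\,d\eta(p).$$
Then $X=X^{\rm cl}+\sum_iX_i$. For fixed $z$ the sets $\Omega_i(z)$ are disjoint, and their union $\Omega(z)$ satisfies $\kappa(\Omega(z))\preceq K^4$.

*Step 2: truncation.* If $p\in\Omega_i(z)$, every box of $\mathcal R$ containing both points has $i_s-2L\le j_s\le i_s$ for all $s$. There are at most $(2L+1)^n$ such boxes. Thus the integrand of $X_i(z)$ is bounded by $b=CL^n2^D$, and its variance $v(z)^2$ satisfies
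$$v(z)^2\le CL^n4^D\sum_{j=i-2L}^{i}W_j(z),\qquad W_j=\sum_{R\in\mathcal R,\ j_1(R)=j}\frac{\kappa(R)}{2^D|R|}\mathbf 1_R.$$
By (6), Lemma 2 applies to $W_j$ for each fixed $z_1$. Hence $\|v^2\|_L\le CL^{2n}4^D\theta$.

The exponential formula for Poisson processes gives $\mathbb Ee^{uX_i(z)}\le e^{u^2v(z)^2}$ for $|u|\le1/b$. Taking $u=\pm1/(v(z)+b)$ shows that $(\mathbb E|X_i(z)|^{2L})^{1/(2L)}\le CL(v(z)+b)$. Therefore, for large $k$,
$$\Big(\mathbb E\int|X_i|^{2L}\Big)^{1/(2L)}\le\frac\lambda2,\qquad\text{where }\lambda=L^{n+2}2^D\sqrt\theta.$$
Put $\bar X_i=X_i\mathbf 1_{\{|X_i|\le\lambda\}}$ and $Y_i=(\bar X_i-\mathbb E\bar X_i)/(2\lambda)$. Then $|Y_i|\le1$, $\mathbb EY_i=0$, and
$$\mathbb E\|X_i-2\lambda Y_i\|_2^2\le\mathbb E\int X_i^2\mathbf 1_{\{|X_i|>\lambda\}}\le\lambda^2K^{-2}.\tag{8}$$

*Step 3: two estimates on dependence.* Fix $z$ and $z'$. Let $\mathcal G$ be generated by the process in $\Omega(z)$, and put $\omega_i(z,z')=\kappa(\Omega(z)\cap\Omega_i(z'))$. The variable $\mathbb E[Y_i(z')\mid\mathcal G]$ is centered, is bounded by $1$, and depends only on the process in $\Omega(z)\cap\Omega_i(z')$. It is constant on the event that this set contains no point of the process. That event has probability at least $1-\omega_i$, so
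$$\mathbb E\big|\mathbb E[Y_i(z')\mid\mathcal G]\big|\le2\omega_i(z,z').\tag{9}$$

Next, let $S_i(p)=\{z':p\in\Omega_i(z')\}$. A box of $\mathcal R$ containing $p$ and a point of $S_i(p)$ has $j_1\le i$, and hence $j_2+\dots+j_n\ge D-L-i$. Consequently
$$S_i(p)\subseteq I\times T,\qquad|I|=2^{-i},\qquad|T|\preceq K2^{i-D},\tag{10}$$
for an interval $I$ and a set $T\subseteq[0,1)^{n-1}$ depending on $i$ and $p$.

*Step 4: the Riesz product.* Restrict the indices to one residue class modulo $10L$, and define
$$\Lambda=\prod_i(1+Y_i)=1+\sum_iY_i+U.$$
Here $\Lambda\ge0$ and
$$U=\sum_{i<i'}U_{ii'},\qquad U_{ii'}=Y_iY_{i'}\prod_{i<l<i'}(1+Y_l).$$
Write $i'-i=10Ls$ with $s\ge1$. The variable $U_{ii'}(z)$ is $\mathcal G$-measurable and bounded by $2^s$. The factors of $U_{ii'}(z')$ are conditionally independent given $\mathcal G$, and their conditional expectations are independent. The middle factors are nonnegative with mean one. By (9),
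$$|\mathbb E\,U_{ii'}(z)U_{ii'}(z')|\le2^{s+2}\,\omega_i(z,z')\,\omega_{i'}(z,z').$$
Use (10) with index $i'$ for the first variable, and with index $i$ for the others. This gives
$$\int\omega_i\omega_{i'}\,dz'=\iint_{\Omega(z)^2}|S_i(p)\cap S_{i'}(p')|\,d\kappa(p)\,d\kappa(p')\preceq K^{9-10s}2^{-D}.$$
Apply Schur's test to each covariance kernel and sum over the pairs $i<i'$. We obtain
$$\mathbb E\langle U,\phi\rangle^2\preceq K^{-1}2^{-D}\|\phi\|_2^2\qquad\text{for all }\phi\in L^2.\tag{11}$$
The rank of $P_D$ is $\preceq2^D$, so $\mathbb E\|P_DU\|_2^2\preceq1/K$. Estimate (3) bounds the squared Hilbert–Schmidt norm of $J(1-P_D)$, so $\mathbb E\|J(1-P_D)U\|_2^2\preceq2^{-2MD}/K$. Together these give
$$\mathbb E\|U\|_*^2\preceq1/K.\tag{12}$$

*Step 5: flatness.* Let $R$ be any box of level $D$, and put $j=j_1(R)$. By (9) and (10),
$$\mathbb E\Big(\frac1{|R|}\int_RY_i\Big)^2\le2\sup_z\kappa(\Omega(z))\,\sup_p\frac{|S_i(p)\cap R|}{|R|}\preceq K^52^{-|i-j|}.$$
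At most two indices in the residue class have $|i-j|<10L$, and for those we use $|Y_i|\le1$. Applying also (11) with $\phi=\mathbf 1_R/|R|$, we find
$$\frac1{|R|}\int_R\Lambda\le3+e_R,\qquad e_R\ge0,\qquad\mathbb Ee_R^2\preceq1/K.$$
Define $\Lambda'$ by setting $\Lambda$ to zero on every box of level $D$ on which its average exceeds $4$. Then $\Lambda'$ is $4$-flat. On a removed box we have $e_R>1$, so the average is at most $4e_R$. Thus $\|\Lambda-\Lambda'\|_1\le4\sum_R|R|e_R$, and
$$\mathbb E\|\Lambda-\Lambda'\|_1^2\preceq1/K.\tag{13}$$

Finally, let $\mu'$ be the sum of $2\lambda(\Lambda'-1)$ over the $10L$ residue classes. It is $100L\lambda$-flat, and $100L\lambda\le t$ for large $k$. The bound for $\xi=X-\mu'$ follows from (7), (8), (12) and (13). $\square$

**Lemma 4.** *Every $t$-flat measure has a random decomposition $\nu+\zeta+\xi$ with the following properties. The measure $\nu$ is atomic, with weights bounded by $t$, and its expected number of atoms is at most $L^C2^D(D+1)^{n-2}$. Moreover,*
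$$\mathbb EJ\zeta=0,\qquad\mathbb E\|J\zeta\|_2^2\le Ct^2(D+1)2^{-2MD},\qquad\mathbb E\|\xi\|_*^2\preceq t^2/K.$$

*Proof.* Put $\beta=L^{2n+10}(D+1)^{n-2}$, and take a $w$-sample with $w=t2^{-D}/\beta$. Its expected number of atoms is at most $\beta2^D$. Split the noise $\eta$ into three parts.

The part $(1-P_D)\eta$ goes into $\zeta$, and (4) gives the required bound for it. The part with levels below $D-L$ involves $\preceq2^D/K$ boxes, so by (5) it can go into $\xi$.

For the levels in $[D-L,D]$, flatness gives (6) with $\theta=\beta(L+1)(D+1)^{n-2}\le K^3$. Lemma 3 writes this part as a contribution to $\xi$ plus a measure with flatness constant
$$L^{n+4}w2^D\sqrt\theta=t\,\frac{\sqrt{L+1}}L\le\frac t2.$$

Repeat the construction on this measure, with $t/2$ in place of $t$ and a fresh sample. After $L$ rounds the remaining measure has total variation at most $t/K$, and we add it to $\xi$. Each contribution to $\zeta$ is centered given the earlier rounds. The error bounds decrease geometrically, so summing them proves the lemma. $\square$

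For a general measure with $\|\mu\|\le1$, let $\mathcal B$ be the family of boxes $R$ with level in $[k-L,k]$ and $|\mu|(R)\le K|R|$. For a box $Q$ of level at most $k$, define $D_Q$ by $|Q|=2^{D_Q-k}$.

**Lemma 5.** *The family $\mathcal B$ can be partitioned into families $\mathcal R_Q$ of sub-boxes of distinct boxes $Q$, with numbers $A_Q\in[k^{n-2},K^2k^{n-2}]$, such that*
$$\sum_{R\in\mathcal R_Q,\ R\sqsubseteq Q'}|\mu|(R)\le2A_Q|Q'|\quad\text{for every dyadic box }Q',\tag{14}$$
$$\sum_QA_Q|Q|(D_Q+1)\le CL^3k^{n-1}.\tag{15}$$

*Proof.* At any moment of the construction, the *load* of $Q$ is the sum of $|\mu|(R)$ over the still unassigned $R\in\mathcal B$ with $R\sqsubseteq Q$. Initially each load is at most $K(L+1)(k+1)^{n-2}|Q|\le K^2k^{n-2}|Q|$.

Make one pass for each value $A=2^ak^{n-2}$, with $a=2L,2L-1,\dots,1$. In a pass, visit the boxes of level at most $k$ in order of nondecreasing $j_1$. If the load of $Q$ exceeds $A|Q|$, select $Q$, put $A_Q=A$, and assign to it *all* unassigned boxes of $\mathcal B$ contained in $Q$. After the pass every load is at most $A|Q|$. At the end, assign any remaining boxes to the unit cube, with $A_Q=k^{n-2}$. This proves (14).

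The final unit cube contributes at most $2k^{n-1}$ to (15). For the boxes selected in one pass,
$$\sum_QA|Q|(D_Q+1)\le\int\sum_Q\ \sum_{R\in\mathcal R_Q,\ R\sqsubseteq Q,\ R\ni p}(D_Q+1)\ d|\mu|(p).$$
It remains to bound the integrand by $CL^2k^{n-1}$. Fix $p$. There are at most $CLk^{n-1}$ shapes with level in $[k-L,k]$, and each gives one box containing $p$. This handles the terms with $D_Q\le2L$.

In every other term, $\sum_{i\ge2}(j_i(R)-j_i(Q))\ge D_Q/2$. Choose $i\ge2$ with $j_i(R)-j_i(Q)\ge D_Q/(2n)$, and attach to the term the segment of shapes
$$j(R)+s(\mathbf e_1-\mathbf e_i),\qquad s=0,1,\dots,\lfloor D_Q/(2n)\rfloor.$$
The segment has at least $(D_Q+1)/(2n)$ elements, all of the same level as $R$. The boxes of these shapes that contain $p$ lie in $Q$.

For fixed $i$ the segments are disjoint. Indeed, if two of them met, the starting box $R'$ of one would occur on the other with $s\ge1$. Let $R'$ be assigned to $Q'$, and let the other segment belong to $R\in\mathcal R_Q$. Then $R'\subseteq Q$ and
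$$j_1(Q')=j_1(R')>j_1(R)=j_1(Q).$$
So $Q$ was selected before $Q'$, and $R'$ was no longer available to $Q'$. This is a contradiction.

Counting shapes now bounds the remaining terms by $CLk^{n-1}$. Summing over the $2L$ passes proves (15). $\square$

*Proof of Theorem A.1.* Rescale $[-1,1]^n$ to the unit cube. Mass on the faces $p_i=1$ contributes zero almost everywhere. Up to constants, it therefore suffices to approximate $J\mu$ for a measure on $[0,1)^n$ with $\|\mu\|\le1$.

Take a $w$-sample $\nu_0$ with $w=2^{-k}k^{2-n}$, and let $\eta$ be its noise. With the families of Lemma 5,
$$\mu=\nu_0+(1-P_k)\eta+\xi_0+\sum_QX_Q,\qquad X_Q=\sum_{R\in\mathcal R_Q}\Delta_R\eta.$$
Here $\xi_0$ collects the boxes of level at most $k$ that are not in $\mathcal B$. There are $\preceq2^k/K$ of these. By (4) and (5),
$$\mathbb E\|J(1-P_k)\eta\|_2^2\le Ck2^{-2Mk},\qquad\mathbb E\|\xi_0\|^2\preceq1/K.\tag{16}$$

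Fix $Q$ and rescale it to the unit cube, pushing measures forward. By (14), condition (6) holds with $D=D_Q$ and $\theta=2A_Qk^{n-2}\le K^3$. Lemma 3 turns $X_Q$ into a remainder plus a $t_Q$-flat measure, where
$$t_Q^2=2L^{2n+8}|Q|^2A_Qk^{2-n}.$$
Apply Lemma 4 to these flat measures, independently for different $Q$ given $\nu_0$. We obtain $X_Q=\nu_Q+\zeta_Q+\xi_Q$, with all three measures supported in $Q$. By (2), $JX_Q$ vanishes outside $Q$, so
$$JX_Q=\mathbf 1_QJ\nu_Q+\mathbf 1_QJ\zeta_Q+\mathbf 1_QJ\xi_Q.$$
Each atom of $\nu_0$ or $\nu_Q$ contributes one rule. Since $n\ge3$ and $A_Q\ge k^{n-2}$, (15) gives
$$\sum_Q2^{D_Q}(D_Q+1)^{n-2}\le2^k(k+1)^{n-3}\sum_Q|Q|(D_Q+1)\le CL^32^kk^{n-2}.\tag{17}$$
The expected total number of atoms is thus at most $L^C2^kk^{n-2}$.

Undoing the rescaling multiplies $\|J\cdot\|_2^2$ by $|Q|^{2M-1}$, and $|Q|^{2M}2^{-2MD_Q}=2^{-2Mk}$. Given $\nu_0$, the functions $\mathbf 1_QJ\zeta_Q$ are independent and centered. By Lemma 4 and (15),
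$$\mathbb E\Big\|\sum_Q\mathbf 1_QJ\zeta_Q\Big\|_2^2\le C2^{-2Mk}\sum_Q\frac{t_Q^2(D_Q+1)}{|Q|}\le L^Ck2^{-2Mk}.\tag{18}$$
Likewise, with each seminorm taken in the rescaled box,
$$\mathbb E\sum_Q|Q|^{-1}\|\xi_Q\|_*^2\preceq1/K.\tag{19}$$
By Markov's inequality, there is an outcome for which the bound on the number of atoms and the bounds (16), (18), (19) all hold without expectations, up to a factor $6$. Fix such an outcome.

Apply Lemma 1 to $\xi_0$, and to each $\xi_Q$ inside its box. By (17), this adds at most $CL^32^kk^{n-2}$ rules. A point lies in at most $(k+1)^n$ of the boxes $Q$, so the squared norm of the total additional error is $\preceq2^{-2Mk}/K$. This is at most $2^{-2Mk}$ when $C_0$ is large enough.

We have constructed at most $L^C2^kk^{n-2}$ rules, with coefficients bounded by $2^{Ck}$ and with error at most $L^C\sqrt k\,2^{-Mk}$. Taking the largest $k$ for which the first bound is at most $N$ proves the theorem. $\square$

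**Remark 1.** The assumption $n\ge3$ was used only in (17). For $n=2$, run Lemma 5 with $A=2^ak$, and give the final unit cube $A_Q=k$. Its proof then yields $\sum_Q|Q|\le CL^3$, which replaces (17). The right side of (15) becomes $CL^3k^2$. The resulting error is $N^{-M}\log N\,(\log\log N)^C$.

### A.2 An entropy estimate

**Proposition 6.** *Let $n\ge2$ and let $k$ be large. At least $\exp(c2^kk^{n-1})$ balls of radius $c\sqrt k\,2^{-Mk}$ in $L^2(I_n)$ are needed to cover the functions $J\mu$, where $\mu$ is a probability measure on $I_n$.*

*Proof.* Write points as $(x,y)\in[0,1]\times[0,1]^{n-1}$. Fix nonzero real functions $\tau\in C_c^\infty(0,1)$ and $\chi\in C_c^\infty((0,1)^{n-1})$, both bounded by $1$, with $\int\tau=0$. Let $\tau_I$ be the affine copy of $\tau$ on a dyadic interval $I$. Let $B$ be a power of two, to be fixed below. The constants $C,c_1,c_2$ do not depend on $B$. Put $m=2^kk^{n-2}$.

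For $s\ge0$ with $B^s\le2^{k/2}$, define
$$\Gamma_s=\Big\{a\in\mathbb Z^{n-1}:\prod_i(1+|a_i|)\le2^kB^{-s}\Big\},\qquad\Phi_s(y)=\big(\chi(y)e^{2\pi\mathrm i\,a\cdot y}\big)_{a\in\Gamma_s}.$$
The usual count of a hyperbolic cross gives $\#\Gamma_s\asymp mB^{-s}$. For $g\in L^2$, let $Z_s(g)$ be the vector with blocks
$$(-1)^{nM}B^{s/2}\int g\;\partial_1^M\cdots\partial_n^M(\tau_I\otimes\Phi_s),\qquad|I|=B^{-s}.$$
The functions $|I|^{M-1/2}\tau_I^{(M)}$ form a Bessel system, being the normalized dyadic copies of a smooth compactly supported function of mean zero. Combining this with Leibniz's rule and Bessel's inequality in $y$ gives
$$\sum_s\|Z_s(g)\|^2\le C2^{2Mk}\|g\|_2^2.\tag{20}$$

Take $m$ independent uniform points $(x_l,y_l)$, and let $f=J(m^{-1}\sum_l\delta_{(x_l,y_l)})$. Given a finite cover, let $g$ be a center nearest to $f$. Let $\mathcal F_s$ be generated by all the $y_l$ and by the first $s$ digits in base $B$ of all the $x_l$. Put $v_l=\tau_I(x_l)$, where $I\ni x_l$ has length $B^{-s}$. Given $\mathcal F_s$, the $v_l$ are independent and centered, with variance $\int\tau^2$.

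Integration by parts shows that $Z_s(f)=Tv$ for an $\mathcal F_s$-measurable matrix $T$. The entries of $T^*T$ are $B^sm^{-2}\langle\Phi_s(y_l),\Phi_s(y_{l'})\rangle$ if $x_l$ and $x_{l'}$ lie in the same interval, and are zero otherwise. Orthogonality of the exponentials gives
$$\mathbb E\|Tv\|^2\ge c_1,\qquad\mathbb E\|T^*Tv\|^2\le B^{2s}m^{-4}\big(m(\#\Gamma_s)^2+m^2B^{-s}\#\Gamma_s\big)\le C/m.$$

Call $s$ *good* if $\mathbb E\|Z_s(f-g)\|^2\le c_1/2$, and put $u=\mathbb E[v\mid\mathcal F_s,g]$. Conditional expectation minimizes the mean square error. For good $s$ it follows that
$$\mathbb E\langle T^*Tv,u\rangle=\mathbb E\|Tv\|^2-\mathbb E\|Tv-Tu\|^2\ge c_1/2.$$
By Cauchy–Schwarz, $\mathbb E\|u\|^2\ge c_2m$.

Let $d_l$ be the next digit of $x_l$. The variable $v_l$ is within $C/B$ of $\mathbb E[v_l\mid d_l]$, which is centered and bounded by $1$. Pinsker's inequality therefore gives
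$$\mathbb Eu_l^2\le4\,\mathrm{MI}(d_l;g\mid\mathcal F_s)+C/B^2,$$
where $\mathrm{MI}$ denotes mutual information. Fix $B$ so that $C/B^2\le c_2/2$. The $d_l$ are independent given $\mathcal F_s$. For good $s$, the conditional Shannon entropies of $g$ thus satisfy
$$\mathrm{Ent}(g\mid\mathcal F_s)-\mathrm{Ent}(g\mid\mathcal F_{s+1})\ge\sum_l\mathrm{MI}(d_l;g\mid\mathcal F_s)\ge c_2m/8.$$

There are at least $k/(2\log_2B)$ values of $s$. If the constant in the radius is small enough, (20) shows that at least half of them are good. Summing gives $\mathrm{Ent}(g)\ge cmk$, so $g$ takes at least $e^{cmk}$ values. $\square$

**Remark 2.** Suppose that a family $\Psi$ can be covered by $\exp(C_1N\log N)$ balls of radius $N^{-M-1}$. Choose $k$ minimal with $2^kk^{n-2}\ge C_2N$, where $C_2$ is large in terms of $C_1$. Then $\sqrt k\,2^{-Mk}\asymp r_M(N)$, and Proposition 6 gives $\mathcal E_M(\Psi)\ge c\,r_M(N)$.

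This applies to $\Psi_N^\gamma$ in the logistic and tanh-prod cases. Indeed, there are $O(N)$ parameters, and the network is Lipschitz in them with a constant polynomial in $N$. Rounding the parameters gives the required cover.

### A.3 Heaviside IAN

*Proof of Theorem 4.1.* For $M=1$, a rule is a multiple of the indicator of a box. As in [1], that indicator is almost everywhere a signed sum of $2^n$ orthant indicators. Each of these is one neuron:
$$\prod_iH(x_i-b_i)=H\Big(\sum_iH(x_i-b_i)-n+\tfrac12\Big).\tag{21}$$
The upper bound follows from Theorem A.1.

For the lower bound, choose $k$ as in Remark 2, with $C_2$ to be fixed. Proposition 6 provides a $\delta$-separated set $\mathcal S$ of functions with values in $[0,1]$ and $V_1\le1$, where
$$\delta=c\sqrt k\,2^{-k},\qquad\#\mathcal S=\lceil\exp(c2^kk^{n-1})\rceil.$$
Suppose that each $f\in\mathcal S$ has a network $\psi_f\in\Psi_N$ with $\|f-\psi_f\|_2\le\delta/16$.

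Draw $N^7$ independent uniform points and consider the empirical $L^2$ norm. By Hoeffding's inequality and a union bound, $\mathcal S$ is $\delta/2$-separated in this norm with probability tending to one. By Markov's inequality, with probability at least $1/2$ the average over $\mathcal S$ of the squared empirical errors is at most $2(\delta/16)^2$. Fix a sample with both properties. At least half of the networks $\psi_f$ then have empirical error at most $\delta/8$. These networks are $\delta/4$-separated and lie in the ball of radius $2$.

On the sample, a Heaviside neuron has at most $(2n+4)(2N^7+2)^n$ possible vectors of values. The networks therefore lie in a union of $N^{CN}$ subspaces of dimension at most $N$. Comparing volumes in each subspace gives
$$\tfrac12\#\mathcal S\le N^{CN}(1+16/\delta)^N\le\exp(C'N\log N)$$
for large $N$, with $C'$ independent of $C_2$. This is a contradiction when $C_2$ is large enough. Hence $\mathcal E_1(\Psi_N)\ge\delta/16\ge c\,r_1(N)$. $\square$

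### A.4 Sigmoid IAN

*Proof of Theorem 4.2.* As $w\to\infty$, the neuron
$$\sigma\Big(w\Big(\sum_i\sigma(w(x_i-b_i))-n+\tfrac12\Big)\Big)$$
converges boundedly and almost everywhere to (21). The upper bound therefore carries over.

For the logistic function, the error is at most $e^{-w/4}$ outside the strips $|x_i-b_i|\le C/w$. Its $L^2$ norm is thus $O(w^{-1/2})$. The coefficients in Theorem A.1 are at most $N^C$, so a sufficiently large fixed power of $N$ can serve as $w$. The lower bound is Remark 2. $\square$

### A.5 tanh-prod IAN

*Proof of Theorem 4.3.* The lower bound is again Remark 2. For $M=1$ the processing function is logistic, so let $M\ge2$. We show that a rule with bounded coefficients can be approximated within $O(\sqrt\varepsilon)$ in $L^2$ by $C$ neurons with parameters bounded by $\varepsilon^{-C}$. Theorem A.1 then gives the upper bound, on taking $1/\varepsilon$ to be a large fixed power of $N$.

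Almost everywhere, such a rule is a combination, with bounded coefficients, of $C$ products $\prod_iv_i(x_i)$, where
$$v_i(x)=\operatorname{sgn}(x-b_i)^{e_i}(x-b_i)^{a_i},\qquad e_i\in\{0,1\},\quad0\le a_i<M,\quad b_i\in[0,1].$$
By polarization,
$$\prod_iv_i=\frac1{2^nn!}\sum_{s\in\{\pm1\}^n}s_1\cdots s_n\Big(\sum_is_iv_i\Big)^n.$$
It therefore suffices to approximate $S^n$, where $S=\sum_is_iv_i$.

Put $\varepsilon_i=\varepsilon^{M/(M-e_i)}$. For the $i$-th input use the following $M$ factors:

- $e_i$ factors $\tanh(\varepsilon^{-2}(x_i-b_i))$;
- $a_i$ factors $\tanh(\varepsilon_i(x_i-b_i))$;
- $M-e_i-a_i$ factors $\tanh(\varepsilon_i\varepsilon(x_i+1/\varepsilon))$.

Multiply one slope by $s_i$. The product is $O(\varepsilon^M)$ on $[0,1]$, and it equals $\varepsilon^M(s_iv_i+O(\varepsilon))$ when $|x_i-b_i|\ge\varepsilon$. The inner sum in (1) is therefore $n/2+\varepsilon^M\tilde S/2$, where $\tilde S$ is bounded and $\|\tilde S-S\|_2=O(\sqrt\varepsilon)$.

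The function $\varphi=(1+\tanh^M)/2$ is smooth and is not a polynomial. Choose $t_0$ with $\varphi^{(n)}(t_0)\ne0$. Taylor's formula gives
$$\frac1{\varphi^{(n)}(t_0)\,\varepsilon^n}\sum_{l=0}^n(-1)^{n-l}\binom nl\varphi\big(t_0+(l+1)\varepsilon\tilde S\big)=\tilde S^n+O(\varepsilon).$$
Each summand is a tanh-prod neuron with $M$ equal outer factors, and all parameters are bounded by $\varepsilon^{-C}$. This completes the proof. $\square$
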